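# The Simulation Cost of Model Uncertainty: Fixed Parameters versus Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust synthesis methods often replace an unknown but fixed parameter by an adversary that may change it at every step. This is conservative. We prove that it can also save an exponential amount of computation. We consider a finite horizon $T$ and an agent in an arbitrary environment that is given by a simulator and does not react to the agent.

For a stateless agent with two candidate models and a reach-avoid specification, approximating the optimal robust probability to inverse-polynomial accuracy takes $2^{\Omega(T)}$ simulator calls in the worst case. The problem is PSPACE-hard for simulators given as circuits. The adversarial version of the same problem can be solved with high probability in quasi-polynomial time, whatever the dimension of the environment. This upper bound extends to agents that regenerate with constant probability and to specification automata of bounded depth whose only cycles are self-loops. Finally, for four-state agents, even the adversarial problem requires superpolynomially many calls.

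## 1 Introduction

Formal controller synthesis for an autonomous agent has to cope with a large environment and with an imperfectly known model. Schön, Haesaert and Soudjani [1] address both by accepting conservatism. They replace the environment by a small surrogate, and they compensate for an unknown parameter $\theta\in\Theta$ by taking its worst value at every step. A guarantee obtained in this way remains valid when $\theta$ varies in time, although the true parameter is constant.

This raises the question of whether the conservatism is needed for scalability. One could hope to avoid it, at least when the agent is simple and there are few candidate models. We show that this hope fails in the simplest case, and that an adversarial parameter is enough to remove the exponential cost there.

Throughout, the horizon $T$, the input set $\mathbb U$ and the parameter set $\Theta$ are finite. The parameter affects only the agent, and the environment does not react to the agent. We write $n$ for a common bound on $T$, the inverse accuracy, $|\mathbb U|$, $|\Theta|$ and the number of automaton states.

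**Contributions.**

1. We show that a stateless agent with two candidate models can emulate any finite-state agent, at a polynomial loss in accuracy. Consequently, reach-avoid synthesis against a fixed parameter needs $2^{\Omega(T)}$ simulator calls at accuracy $\Theta(T^{-7})$. For circuit-described simulators, approximating the optimal probability is PSPACE-hard (Theorem 1).
2. We solve the adversarial problem on the same class at cost $\exp(O(\log^7 n))$, with no assumption on the dimension, continuity or mixing of the environment. The result extends to regenerating agents and to automata whose only cycles are self-loops (Theorem 2). Together with the first result, this gives an exponential separation between the two treatments of uncertainty.
3. We show that the adversarial problem needs $n^{\Omega(\log\log n)}$ calls for a four-state agent with a reach-avoid specification (Theorem 3). It therefore has no fully polynomial simulator-based approximation scheme.

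Section 2 reviews related work, and Section 3 states the problem. Sections 4 and 5 treat fixed and adversarial parameters. Section 6 concludes. The proofs are in Appendices A–C.

## 2 Related Work

Adversarial parameters permit robust dynamic programming [2,3], whereas uncertainty that is coupled across states is NP-hard in general [4]. Finitely many fixed models are studied as multi-environment MDPs [5,6]. These works assume an explicitly listed state space. In that setting, two models and a finite horizon pose no obstacle to approximation, because the posterior is a scalar that can be gridded. The hardness proved here comes from combining two models with a large environment.

For abstractions, Gracia and Lahijanian [7] study when uncertain MDPs become optimal under refinement. Delimpaltadakis and Gleizer [8] bound the size of abstractions of deterministic systems from below. Our lower bounds apply to every algorithm that uses a simulator, whether or not it builds an abstraction.

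Sparse sampling [9] is independent of the dimension but exponential in the horizon. The closest earlier algorithm is that of Chen and Goldberg [10], which solves optimal stopping with $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$ samples. Recursive gradient methods achieve total error $\varepsilon T$ for packing and convex multistage problems [11,12].

Our proofs reuse several known ideas:

- The tree in Theorem 1 iterates Shamir's secret sharing [13], in the manner of interactive proofs [14] and algebraic query bounds [15].
- Truthfulness is enforced by a proper scoring rule, as in rational proofs [16].
- The algorithm subtracts hindsight minima as in [10] and evaluates its iterates lazily as in [11,12].
- It also uses the link between stopping games and two-mode switching [17], and geometric price increases in the spirit of [18].

## 3 Preliminaries and Problem Statement

**Notation.** We write $x_+=\max(x,0)$, $x_-=\max(-x,0)$ and $\operatorname{clip}(x)=\min(x_+,1)$. Conditional expectation at time $t$ is $\mathbb E_t$. All spaces are standard Borel, and all maps are measurable.

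### 3.1 Game Setup

The environment $\mathbf E$ and the agent $\mathbf A$ start from given states and evolve according to
$$
x^{\mathbf E}_{t+1}=f^{\mathbf E}(x^{\mathbf E}_t,w^{\mathbf E}_t),\qquad
x^{\mathbf A}_{t+1}=f^{\mathbf A}(x^{\mathbf A}_t,x^{\mathbf E}_t,u_t,w^{\mathbf A}_t;\theta).
$$
The two noise sequences are independent and i.i.d. The environment state may include the time. At each step, the agent emits a letter
$$
l_t=h(x^{\mathbf A}_t,x^{\mathbf E}_t,u_t,w^{\mathbf A}_t;\theta).
$$
A controller $\mathbf C$ may randomize. It observes all states up to time $t$ and all earlier letters, but neither the noise nor $\theta$. The agent is *stateless* if its state space is a single point.

*Running example.* A vehicle waits at an intersection, and $x^{\mathbf E}$ describes the surrounding traffic. At each step, the vehicle selects a maneuver, after which it has crossed, has collided, or is still waiting. The probabilities depend on the traffic, the maneuver and an unknown road condition $\theta\in\{\text{dry},\text{wet}\}$. This agent is stateless.

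### 3.2 Temporal Logic Specifications

A co-safe specification $\psi$ is given by a deterministic automaton with state set $Q$ and an absorbing accepting state [19]. It is satisfied if the automaton accepts within $T$ letters. The automaton has *depth* $D$ if every run changes state at most $D$ times, so that its only cycles are self-loops.

The *reach-avoid* specification has the letters *continue*, *success* and *failure*. It requires *continue* until *success* and has depth one.

### 3.3 Simulated Environments

Algorithms access the system through a simulator. One *call* draws a noise sample or evaluates $f^{\mathbf E}$, $f^{\mathbf A}$ or $h$ at arguments chosen by the algorithm. Our lower bounds count calls only. Our upper bound also counts arithmetic operations on real numbers.

### 3.4 Problem Formulation

An adversary $\mathfrak n$ chooses $\theta_t\in\Theta$ after seeing the history and $u_t$. Define
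$$
p_{\rm fix}=\sup_{\mathbf C}\min_{\theta\in\Theta}\mathbb P^{\mathbf C,\theta}(\psi),
\qquad
p_{\rm adv}=\sup_{\mathbf C}\inf_{\mathfrak n}\mathbb P^{\mathbf C,\mathfrak n}(\psi).
$$
Clearly $p_{\rm adv}\le p_{\rm fix}$. On the product state $\xi=(x^{\mathbf A},x^{\mathbf E},q)$, we have $p_{\rm adv}=V_0(\xi_0)$, where $V_T$ indicates acceptance and
$$
V_t(\xi)=\max_{u\in\mathbb U}\min_{\theta\in\Theta}\mathbb E\,[V_{t+1}(\xi_{t+1})\mid \xi_t=\xi,u,\theta]. \tag{1}
$$

**Problem 1.** Determine how many calls are needed to approximate $p_{\rm fix}$ and $p_{\rm adv}$ within $\varepsilon$, and to execute controllers that attain them within $\varepsilon$.

We set $n=\lceil\max\{3,T,1/\varepsilon,|\mathbb U|,|\Theta|,|Q|\}\rceil$.

## 4 Fixed Parameters

A stateless agent has no physical memory. Under a fixed parameter, however, every *continue* letter changes the likelihood ratio between the two models, by an amount that the controller selects. We use this ratio to store a state.

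**Definition 1 (Mode game).** A mode game in $\mathbf E$ has modes $0,\dots,m-1$, a finite action set and $H$ steps. It starts in mode $0$. Action $a$ in mode $i$ leads to mode $\delta(i,a,x^{\mathbf E}_t)$. At time $H$, the player suffers a loss $\ell(i,x^{\mathbf E}_H)\in\{0,1\}$. We write $\ell^*$ for the least expected loss of a player who observes the environment.

**Proposition 1 (Two models emulate memory).** For every mode game with $H\ge4$, there is a stateless agent in the same environment, with $|\Theta|=2$, a reach-avoid specification and $T=H+1$, such that
$$
p_{\rm fix}=1-B-g\,\ell^*,\qquad g=\frac{e^{-3}}{2m^2H^3}.
$$
The constant $B$ is an explicit function of $H$. The inputs of the agent are the pairs of a mode and an action.

**Theorem 1 (Cost of a fixed parameter).** Consider stateless agents with $|\Theta|=2$ and the reach-avoid specification.

(a) For every $k\ge2$, there are instances with $T\le2k+2$, $|\mathbb U|=O(k^3)$ and $\varepsilon=10^{-7}k^{-7}$ on which each of the following tasks needs at least $2^k$ calls in the worst case:

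- estimating $p_{\rm fix}$ within $\varepsilon$ with probability at least $2/3$;
- producing the first input of a controller that achieves at least $p_{\rm fix}-\varepsilon$ under both parameters.

(b) If the simulator is a Boolean circuit and $n$ is given in unary, approximating $p_{\rm fix}$ within $\varepsilon$ is PSPACE-hard.

**Remark 1 (Conservatism is unavoidable).** Consider any method that uses at most $N$ calls and returns a valid lower bound on $p_{\rm fix}$. By part (a), it loses $\Omega((\log N)^{-7})$ with constant probability on some instance of horizon $O(\log N)$. Every run of these instances is decided by time $T$, so the same holds for the unbounded reach-avoid specification.

## 5 Adversarial Parameters

### 5.1 A Dimension-Free Algorithm

**Assumption 1 (Regeneration).** There is a known set of values of $w^{\mathbf A}$, of probability at least $\beta>0$, on which $f^{\mathbf A}$ does not depend on $x^{\mathbf A}$, $u$ or $\theta$.

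Stateless agents satisfy the assumption with $\beta=1$. Agents with a bounded drift and nondegenerate additive Gaussian noise can also be written in this form. Their transition densities dominate a common function of positive mass $\beta$, and one samples from this common part with probability $\beta$ [20]. The constant $\beta$ may be very small, but it depends only on the agent.

**Theorem 2 (Cost of an adversary).** Let Assumption 1 hold, and let the automaton have depth $D\ge1$. With probability at least $1-2^{-n}$, the value $p_{\rm adv}$ can be estimated within $\varepsilon$ using
$$
\exp\!\big(O(D\beta^{-1}\log^7 n)\big)
$$
calls and arithmetic operations. At the same cost per step, one can execute a randomized controller that satisfies $\psi$ with probability at least $p_{\rm adv}-\varepsilon$ against every adversary. The implied constant is absolute.

**Corollary 1 (Separation).** For stateless agents with two models and a reach-avoid specification, approximating $p_{\rm adv}$ costs $\exp(O(\log^7n))$. Approximating $p_{\rm fix}$ costs $\exp(n^{\Omega(1)})$ in the worst case.

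*Running example.* If the road condition is known, Theorem 2 applies with $|\Theta|=1$. It also applies if an adversary chooses the condition at every step. The exponential worst-case cost arises only when the controller must exploit the fact that an unknown condition stays the same.

### 5.2 No Polynomial Algorithm

**Theorem 3 (Limit of the adversarial relaxation).** For all integers $J,K\ge1$, there are reach-avoid instances with a four-state agent, $|\mathbb U|=|\Theta|=3$ and $T=K(2\cdot4^J+1)+1$ that have the following property. Estimating $p_{\rm adv}$ within $2^{-K-2}$ with probability at least $2/3$ needs at least
$$
\tfrac13\,(J/2)^K
$$
calls in the worst case. The same bound holds for a stateless agent and an automaton with $2K+4$ states and depth $K+1$.

For $J=K$, the bound is $n^{\Omega(\log\log n)}$. In particular, the cost in Theorem 2 cannot be replaced by a polynomial in $n$ and $D$, even for $\beta=1$.

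## 6 Conclusion

Treating a fixed parameter as an adversary can reduce the cost of synthesis from exponential to quasi-polynomial. In this worst-case sense, conservatism is a necessary price of scalability.

The results have clear limits. The separation concerns inverse-polynomial accuracy, and its hard instances use discrete observations rather than an observed Gaussian state. The algorithm establishes a complexity bound and is not practical as stated. We prove no upper bound for reacting environments or for automata with nontrivial cycles. In particular, we leave open whether the adversarial problem is quasi-polynomial for every fixed number of agent states.

## References

1. O. Schön, S. Haesaert, S. Soudjani. Formal control for uncertain systems via contract-based probabilistic surrogates. arXiv:2506.16971.
2. G. Iyengar. Robust dynamic programming. *Math. Oper. Res.* 30, 2005.
3. A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.* 53, 2005.
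4. W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Math. Oper. Res.* 38, 2013.
5. J.-F. Raskin, O. Sankur. Multiple-environment Markov decision processes. *FSTTCS*, 2014.
6. B. Bordais, J.-F. Raskin. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938.
7. I. Gracia, M. Lahijanian. On the optimality of uncertain MDP abstractions. arXiv:2604.13377.
8. G. Delimpaltadakis, G. Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977.
9. M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.* 49, 2002.
10. Y. Chen, D. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
11. S. Cetin, Y. Chen, D. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
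12. J. Zhang, P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
13. A. Shamir. How to share a secret. *Commun. ACM* 22, 1979.
14. A. Shen. IP = PSPACE: simplified proof. *J. ACM* 39, 1992.
15. S. Aaronson, A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory* 1, 2009.
16. P. Azar, S. Micali. Rational proofs. *STOC*, 2012.
17. S. Hamadène, M. Jeanblanc. On the starting and stopping problem: application in reversible investments. *Math. Oper. Res.* 32, 2007.
18. M. Luby, N. Nisan. A parallel approximation algorithm for positive linear programming. *STOC*, 1993.
19. O. Kupferman, M. Vardi. Model checking of safety properties. *Form. Methods Syst. Des.* 19, 2001.
20. E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 1978.

## A Proofs of Proposition 1 and Theorem 1

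### A.1 Proof of Proposition 1

Let $\Theta=\{-1,+1\}$, and put
$$
\eta=\frac1{mH},\qquad p_i=i\eta\in[0,1/H],\qquad \sigma=e^{-3/H}.
$$
An input $(i,a)$ declares a mode $i$ and an action $a$. Write $j=\delta(i,a,x_t^{\mathbf E})$. At times $t<H$, the agent emits
$$
\textit{failure}\ \text{ with probability }\ \frac{e^{-\theta p_i}}{H},
\qquad
\textit{continue}\ \text{ with probability }\ \sigma e^{\theta(p_j-p_i)},
$$
and *success* otherwise. This is well defined, since $e^{1/H}/H+e^{-2/H}\le1$ for $H\ge4$. At time $H$, it emits *failure* with probability
$$
\frac{e^{-\theta p_i}}{H}\Big(1+\frac{\eta^2}{2}\,\ell(i,x^{\mathbf E}_H)\Big)\le1,
$$
and *success* otherwise.

Fix a controller. Only its inputs after an unbroken string of *continue* letters matter. These inputs $(i_t,a_t)$ are functions of the environment history and the controller's coins, so their law does not depend on $\theta$.

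Put $z_t=\sum_{s<t}(p_{j_s}-p_{i_s})$. Given the environment and the coins, the run is undecided at time $t$ with probability $\sigma^te^{\theta z_t}$. The failure probability is therefore
$$
F_\theta=\frac1H\,\mathbb E\sum_{t=0}^H\sigma^t\,e^{\theta(z_t-p_{i_t})}\Big(1+\mathbf 1_{\{t=H\}}\frac{\eta^2}{2}\,\ell(i_H,x_H^{\mathbf E})\Big). \tag{2}
$$
Let $B=H^{-1}\sum_{t=0}^H\sigma^t$, and note that $g=\sigma^H\eta^2/(2H)$.

Call an input sequence *truthful* if $i_0=0$ and $i_{t+1}=j_t$ for all $t<H$. Let $\tilde\ell$ be the terminal loss on truthful sequences, and $1$ on all others. Averaging (2) over $\theta$ replaces each exponential by $\cosh(z_t-p_{i_t})\ge1$. On a truthful sequence, all arguments vanish. At the first false declaration, the argument is a nonzero multiple of $\eta$, so the hyperbolic cosine is at least $1+\eta^2/2$. Hence
$$
\max_\theta F_\theta\ \ge\ \tfrac12(F_{-1}+F_{+1})\ \ge\ B+g\,\mathbb E\tilde\ell. \tag{3}
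$$
Copying the controller until its first false declaration gives a strategy in the mode game, so $\mathbb E\tilde\ell\ge\ell^*$. Conversely, truthful optimal play gives $F_\theta=B+g\ell^*$ for both parameters. ∎

### A.2 Proof of Theorem 1(a)

**The environment.** Choose a prime $q$ with $2k<q\le4k$. Take a tree of depth $k$ in which the children of a node are indexed by $r\in\mathbb F_q\setminus\{0\}$. Give the root a label $a_\varnothing\in\{0,1\}$ and every internal node $v$ an independent uniform slope $b_v\in\mathbb F_q$. Define the other labels by
$$
a_{vr}=a_v+r\,b_v.
$$
Each such labelling is an instance. The environment descends the tree by drawing a uniform $r$ at each even step. Its state shows the time and the path so far. At time $H=2k$, it also shows the label of the leaf. Thus one call reveals at most one leaf label and nothing else about the instance.

**The mode game.** At even times, the mode is a claim $a\in\mathbb F_q$, initially $0$. The player chooses $b\in\mathbb F_q$ and moves to $(a,b)$. At the next step $r$ is visible, and the mode becomes $a+rb$. The loss is zero exactly when the final claim equals the leaf label. This needs $m=q^2$ modes.

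If $a_\varnothing=0$, playing the true slopes gives $\ell^*=0$. If the current claim is wrong, then for each $b$ at most one $r$ makes the next claim right. So $a_\varnothing=1$ gives $\ell^*\ge1-k/(q-1)\ge1/2$.

For $m\le16k^2$ and $H\le3k$, we have $g>30\varepsilon$. By Proposition 1, an $\varepsilon$-estimate of $p_{\rm fix}$ therefore determines $a_\varnothing$.

**The root is hidden.** We claim that for every set $S$ of fewer than $2^k$ leaves, some labelling has root label $1$ and vanishes on $S$. This is trivial for depth zero.

For the induction step, at most one child subtree contains $2^{k-1}$ or more leaves of $S$. Let $r_0$ be that child, or any child if there is none. Set $b_\varnothing=-1/r_0$, so that $r_0$ has label zero, and label its entire subtree by zero. In every other subtree, use the appropriate scalar multiple of the labelling given by induction. This proves the claim.

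Adding this labelling is a bijection from the instances with root $0$ to those with root $1$, and it preserves the labels on $S$. Hence every transcript of an adaptive algorithm with fewer than $2^k$ calls has the same probability under both root labels. Such an algorithm cannot find a uniform root label with probability above $1/2$.

**Controllers.** Add an initial step in which the player chooses its first claim from $\{0,1\}$. Then $\ell^*=0$ for both root labels. By (3), an $\varepsilon$-optimal controller has $\mathbb E\tilde\ell\le\varepsilon/g<1/30$. A wrong first claim gives $\tilde\ell$ a conditional expectation of at least $1/2$. The first input therefore identifies the root label with probability above $14/15$, which needs $2^k$ calls. ∎

### A.3 Proof of Theorem 1(b)

Deciding quantified CNF formulas remains PSPACE-hard when each variable occurs at most three times. To see this, replace the occurrences by innermost existential copies, and tie these to the original variable by a cycle of implications.

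For such a formula, Shen's protocol [14] over a finite field $\mathbb F_q$ has polynomially many rounds $R$ and the following form. The verifier holds a claim in $\mathbb F_q$. In each round:

1. The prover sends a univariate polynomial $P$ of degree at most three.
2. The verifier checks $P$ against the claim and the earlier challenges.
3. The verifier draws a public uniform challenge $r$ and replaces the claim by $P(r)$.

Finally, the verifier compares the claim with a polynomial-time function of the challenges. True formulas are accepted with probability one under optimal play. False formulas are accepted with probability at most $3R/q$.

Take for $q$ a power of two between $6R$ and $12R$. Let the environment draw and store the challenges. Let the mode be the claim, the current polynomial, or a rejecting mode. This is a mode game with $O(q^4)$ modes and actions. It has $\ell^*=0$ for true formulas and $\ell^*\ge1/2$ for false ones.

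Proposition 1 turns this into an inverse-polynomial gap in $p_{\rm fix}$. Rounding the letter probabilities to polynomially many bits preserves the gap and yields a polynomial-size circuit. ∎

## B Proof of Theorem 2

We first solve a scalar recursion on a finite probability tree of depth $T$, and then reduce (1) to such recursions. An adapted process is a function on the nodes of the tree.

The computation proceeds in *rounds*. A round appends data to every node $v$. The new data may depend on:

- existing data at $v$, its ancestors and its children;
- estimates of conditional expectations, given $v$, of functions of the existing data along a root-to-leaf path.

Each node uses $n^{O(1)}$ such functions, bounded by $n^{O(1)}$ and estimated to a prescribed accuracy $n^{-O(1)}$. Within that accuracy, the errors may be arbitrary. Computations started at different nodes share the same rounds, with each node storing one copy for each ancestor.

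### B.1 Optimal Stopping

**Lemma 1.** Let $Z$ be adapted with $|Z|\le n^{O(1)}$. Then $S_t=\min_{t\le\tau\le T}\mathbb E_tZ_\tau$, with the minimum over stopping times, can be computed at all nodes to accuracy $n^{-O(1)}$ in $O(\log n)$ rounds.

*Proof.* We maintain an adapted process $M$ with
$$
M_t\le Z_t,\qquad M_t\le\mathbb E_tM_{t+1},\qquad 0\le S-M\le\Delta.
$$
Initially, $M$ is a constant lower bound on $Z$. Put $c_t=\mathbb E_tM_{t+1}-M_t\ge0$ and $z_t=Z_t-M_t\ge0$. By optional stopping, $W=S-M$ satisfies
$$
W_t=\min_{\tau\ge t}\mathbb E_t\Big[\sum_{t\le u<\tau}c_u+z_\tau\Big].
$$
Define the hindsight minimum $\mu_t=\min_{s\ge t}\big(\sum_{t\le u<s}c_u+z_s\big)$, and let $d_t=\mathbb E_t\mu_t$. Then $d_t\le z_t$ and $d_t\le c_t+\mathbb E_td_{t+1}$. So $M+d$ satisfies the first two conditions, which imply $M+d\le S$.

Let $\tau$ be the first $s\ge t$ at which $z_s\le\Delta/4$, or $\sum_{t\le u\le s}c_u>\Delta/4$, or $s=T$. The running cost before $\tau$ is at most $\Delta/4$. If $\mu_t\le\Delta/4$, then $W_\tau\le z_\tau\le\Delta/4$. In all cases, $W_\tau\le\Delta$. Markov's inequality gives
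$$
W_t\le\frac\Delta2+\frac{3\Delta}4\,\mathbb P_t(\mu_t>\Delta/4)\le\frac\Delta2+3d_t.
$$
Consequently, $W_t-d_t\le\min(\Delta-d_t,\ \Delta/2+2d_t)\le5\Delta/6$.

Given an estimate $\hat d$ with error at most $\kappa$, add $\hat d_t-(2(T-t)+1)\kappa$ to $M_t$. This preserves the first two conditions exactly and leaves a gap of at most $5\Delta/6+(2T+2)\kappa$. Repeat $O(\log n)$ times. ∎

If $|\hat S-S|\le\kappa$, then stopping as soon as $Z\le\hat S+\kappa$ is $2\kappa$-optimal. Indeed, this happens no later than the first time $Z=S$, and $S$ is a martingale until then. Maximization is symmetric.

### B.2 A Two-Sided Stopping Game

**Lemma 2.** Let $r$ be adapted with $|r|\le2$. The solution of
$$
Y_t=\operatorname{clip}(r_t+\mathbb E_tY_{t+1}),\qquad Y_T=0, \tag{4}
$$
can be computed at all nodes within $1/16$ in $O(\log^4n)$ rounds.

*Proof.* Let $R_t(i)$ be the maximum of
$$
\mathbb E_t\sum_{t\le u<T}\big(s_ur_u-(s_u-s_{u-1})_+\big) \tag{5}
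$$
over adapted $s_u\in\{0,1\}$ with $s_{t-1}=i$. With $x=r_t+\mathbb E_t[R_{t+1}(1)-R_{t+1}(0)]$, Bellman's equation gives
$$
R_t(1)-R_t(0)=x_+-(x-1)_+=\operatorname{clip}(x).
$$
Thus $Y=R(1)-R(0)$. It suffices to maximize (5) within $1/32$ from each node and for each $i$. Fix these, and let $s$ be a policy with regret $\rho$. We show how to improve it.

**Flips.** A *flip* at time $t$ is given by a stopping time $\tau$ with $t<\tau\le T$. It replaces $s_u$ by $1-s_u$ for $t\le u<\tau$. It changes only the terms of (5) with $t\le u\le\tau$, and we say that it *occupies* these times. The changes caused by flips that occupy disjoint times add up.

Given adapted prices $\pi_u\ge0$ with $\pi_T=0$, the *net gain* of a flip is the conditional expectation at $t$ of the change in the sum, minus $\sum_{u=t}^{\tau}\pi_u$. Maximizing the net gain is an optimal stopping problem. Put $\zeta=1/(300T)$. At every node, Lemma 1 supplies a $\zeta$-estimate of the best net gain and a flip within $\zeta$ of the best.

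**Prices.** Put $\lambda_l=2^l\zeta$ and $L=\lceil\log_2(3T/\zeta)\rceil$. Let $A_{-1}$ contain all nonterminal nodes, each with price $\zeta$. For $l=0,\dots,L$, let $A_l$ consist of the nodes of $A_{l-1}$ whose estimated best net gain exceeds $2\zeta$. Record their flips, and then double their prices.

At step $l$, the nodes of $A_{l-1}$ have price $\lambda_l$, and every recorded flip has nonnegative net gain. A flip changes the sum by at most $3T$, so $A_L$ is empty. The final prices at nonterminal nodes are
$$
\pi=\zeta+\sum_{l<L}\lambda_l\mathbf 1_{A_l}.
$$
Prices only increase, so every flip has net gain at most $3\zeta$ at the final prices. The maximal intervals on which an optimal policy disagrees with $s$ are flips that occupy disjoint times. Writing $|A_l|$ for the number of visits of the path to $A_l$, we obtain
$$
\rho\le4\zeta T+\sum_{l<L}\lambda_l\,\mathbb E|A_l|. \tag{6}
$$

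**Improvement.** Let $s^l$ follow $s$, but start the flip recorded at step $l$ whenever it visits $A_l$ at an unoccupied time. Every visit to $A_l$ is then occupied by exactly one flip. These flips have nonnegative net gain at the prices of step $l$. Hence $s^l$ improves on $s$ by at least $\lambda_l\mathbb E|A_l|$.

Estimate the values of the policies $s^l$ within $\zeta/L$, and keep the best. By (6), its regret is at most
$$
\rho-\frac{\rho-6\zeta T}{L}.
$$
The policy $s\equiv0$ has regret at most $2T$. After $O(L\log n)$ improvements, the regret is at most $7\zeta T=7/300$. One more estimate gives the optimal value within $1/32$. Each improvement takes $O(L\log n)$ rounds, and $L=O(\log n)$. ∎

### B.3 Scalar Recursions

**Lemma 3.** At every internal node, let $\Phi_t$ map functions on the children to real numbers, with
$$
\Phi_t(X)-\Phi_t(X')\le\mathbb E_t(X-X')_+. \tag{7}
$$
Suppose that the solution of $V_t=\Phi_t(V_{t+1})$, $V_T=0$, lies in $[0,1]$. Then $V$ can be computed at all nodes to accuracy $n^{-O(1)}$ in $O(\log^5n)$ rounds.

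*Proof.* Suppose that $|V-U|\le\Delta$ and $U_T=0$. Initially, take $U=0$ and $\Delta=1$. Put
$$
e=\frac{V-U}{\Delta},\qquad r_t=\frac{\Phi_t(U_{t+1})-U_t}{\Delta}.
$$
By (7),
$$
-\mathbb E_t(e_{t+1})_-\ \le\ e_t-r_t\ \le\ \mathbb E_t(e_{t+1})_+.
$$
In particular, $|r|\le2$. Let $Y$ solve (4). We claim that
$$
e_+\le Y\le1-e_-.
$$
This holds at time $T$. If it holds at time $t+1$, then $e_t\le r_t+\mathbb E_tY_{t+1}\le1+e_t$. Clipping gives the claim at time $t$, because $|e_t|\le1$.

Thus $e\in[Y-1,Y]$. With $\hat Y$ from Lemma 2, replace $U$ by $U+\Delta(\hat Y-\frac12)$ at all internal nodes. The error falls to $9\Delta/16$. Repeat $O(\log n)$ times. ∎

### B.4 Reduction from the Simulator

**Sampling.** Consider an $N$-ary tree of depth $T$ with independent noise samples on its edges, and evaluate (1) with empirical averages. Fix a node and a sequence of inputs and parameters leading to it. The resulting state is independent of the samples on the outgoing edges.

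Apply Hoeffding's inequality and a union bound over at most $(N|\mathbb U||\Theta|)^{T+1}$ cases. For some $N=n^{O(1)}$, all empirical averages of the true $V_{t+1}$ are accurate to $\varepsilon/(4T)$, with probability at least $1-2^{-n-2}$. By backward induction, the value of the sampled tree is then within $\varepsilon/4$ of $p_{\rm adv}$.

If $\beta<1/T$, evaluating the whole tree meets the claimed bound. Otherwise, for $N=n^{O(1)}$ and with the same confidence, a fraction of at least $\beta/2$ of the edges at every node regenerates. Stop a run after $b$ consecutive non-regenerating edges, and count it as failed unless it has been accepted. This changes the value by at most $T(1-\beta/2)^b$, which is at most $\varepsilon/4$ for some $b=O(\beta^{-1}\log n)$.

**Contracting the tree.** Keep only the root, the nodes entered by a regenerating edge, and the terminal nodes. Pad short branches to depth $T$. A retained node has at most $N^b$ children. At every nonterminal retained node, both $x^{\mathbf A}$ and $x^{\mathbf E}$ are determined by the node. Only the automaton state depends on the play.

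Absorbing automaton states have value $0$ or $1$. For any other state $q$, suppose that the values of its successors $q'\ne q$ are available. Let $\Phi_t(X)$ be the value of the game played from $q$ until the next retained node. The payoff there is $X$ if the automaton is still in $q$, and the value of $q'$ if it is in $q'$. Set $\Phi=0$ at terminal and padding nodes.

The law of the next retained node does not depend on the play. Hence (7) holds for each pair of strategies, and it is preserved by maxima and minima. Backward induction evaluates $\Phi_t$ at cost $(N|\mathbb U||\Theta|)^{O(b)}$.

Apply Lemma 3 to the $D$ layers of the automaton in turn, with accuracy $\varepsilon/(4D)$ and estimates clipped to $[0,1]$. We may assume $D\le|Q|$. A run leaves $q$ at most once, so a uniform error in the successor values changes the value of $q$ by no more than that error. The total error is at most $\varepsilon/4$, after $O(D\log^5n)$ rounds.

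**Lazy evaluation.** Estimate each conditional expectation from $n^{O(1)}$ fresh random paths in the sampled tree. Given the earlier rounds, the functions being averaged are fixed. There are $\exp(n^{O(1)})$ estimates in total. Hoeffding's inequality makes all of them accurate with probability at least $1-2^{-n-2}$.

Generate samples and data only when they are needed, and store them for reuse. The data at one node depend on those of the previous rounds at no more than $N^b+n^{O(1)}$ nodes. Each round therefore multiplies the cost by $\exp(O(\beta^{-1}\log^2n))$. The estimate at the root costs $\exp(O(D\beta^{-1}\log^7n))$.

**The controller.** At each step and for each $u$, run the estimator from the current state with fresh randomness and the first input fixed to $u$. Use accuracy $\varepsilon/(4T)$ and total failure probability $\varepsilon/(2T)$, which increases $n$ only polynomially. Play the input with the largest estimate.

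The expected loss in (1) is at most $\varepsilon/T$ per step. Hence $V_t(\xi_t)+t\varepsilon/T$ is a submartingale against every adversary, and $\mathbb P(\psi)\ge p_{\rm adv}-\varepsilon$. ∎

## C Proof of Theorem 3

In the construction, the two players take turns at an opportunity to bet on a hidden bit. The value depends on whose turn it is when the bit becomes determined. Finding that time takes a binary search, and we nest $K$ such searches.

**The environment.** Put $L=2\cdot4^J$. We define *blocks* recursively, each carrying a bit $b\in\{\pm1\}$. A block of level $0$ is a single state that displays its bit.

A block of level $k\ge1$ has a hidden index $\nu$, uniform in $\{1,\dots,4^J\}$. Set $\rho=2\nu-1$ if $b=+1$, and $\rho=2\nu$ otherwise. The environment passes through positions $j=0,\dots,L$, and at position $j$ it has drawn fair signs $c_1,\dots,c_j$. After position $L$, it enters a block of level $k-1$, one for each $c\in\{\pm1\}^L$. That block has the bit
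$$
b'(c)=c_\rho\,\chi(c_1,\dots,c_{\rho-1}),
$$
where $\chi$ is a hidden uniformly random sign function. The indices and sign functions of all blocks are independent.

An instance is a realization of a block of level $K$. The state shows the time, all signs drawn so far and, at the end, the final bit. One call reveals at most one level-$0$ bit and nothing else about the instance.

**The agent.** The modes are pairs $(k,s)$ with $s\in\{\pm1\}$, and the initial mode is $(K,+1)$. Mode $(k,s)$ waits until the environment reaches level $k$. At level $0$, it succeeds if $s=b$ and fails otherwise.

At position $j\ge1$ of a level $k\ge1$, the *mover* is the controller if $(-1)^{j+1}=s$, and the adversary otherwise. The mover either passes or commits to a sign $s'$.

- A commitment by the controller fails with probability $\lambda_k$, and otherwise leads to $(k-1,s')$.
- A commitment by the adversary succeeds with probability $\lambda_k$, and otherwise leads to $(k-1,s')$.
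- A pass at position $L$ ends the run with a fair coin. Earlier passes keep the mode.

Only two adjacent levels can be occupied at any time, so four agent states suffice. Alternatively, an automaton can store the mode, with the letter of a stateless agent specifying the successor of each mode. This automaton has $2K+4$ states and depth $K+1$.

**The value.** Define
$$
\gamma_k=\frac1{2^{k+2}-2},\qquad \lambda_k=2\gamma_k,
$$
so that $(1-\lambda_k)\gamma_{k-1}=\lambda_k$. We claim that mode $(k,s)$ has value $\frac12+\gamma_ksb$ at the start of a level-$k$ block. This is clear for $k=0$.

For the induction step, subtract $\frac12$ from all values. The conditional mean of $b'$ is zero before position $\rho$ and is $\pm1$ from then on. The mover's best commitment therefore has the following value.

| Mover | $j<\rho$ | $j\ge\rho$ |
|---|---|---|
| Controller | $-\gamma_k$ | $+\gamma_k$ |
| Adversary | $+\gamma_k$ | $-\gamma_k$ |

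By backward induction, all values of mode $(k,s)$ in the block lie in $[-\gamma_k,\gamma_k]$. Committing is optimal from position $\rho$ on, and passing is optimal before it. The value is thus $\gamma_ks(-1)^{\rho+1}=\gamma_ksb$, as claimed.

It follows that $p_{\rm adv}=\frac12+\gamma_Kb$. Since $\gamma_K>2^{-K-2}$, an accurate estimate determines the top bit.

**Deferred sampling.** Let the top bit be uniform, and consider an algorithm that makes at most $N$ calls. We generate the answers on demand. A block is *opened* when its bit is first needed, and it then sends one request for that bit to its parent. A level-$0$ block is opened when it is queried.

A block answers a request from its child $c$ as follows. The first request receives a fresh fair sign. For a later request, choose a previously requesting child $c'$ that shares the longest prefix with $c$. Let $d$ be the first position at which they differ. The answer is
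$$
\text{a fresh fair sign if }d<\rho,\qquad -b'(c')\text{ if }d=\rho,\qquad b'(c')\text{ if }d>\rho.
$$
This is the correct conditional law of $b'(c)$.

To decide which case applies, the block compares $\nu$ with $\lceil d/2\rceil$. If they differ, the case is determined without the block's own bit. If they are equal, the block is opened, unless it is open already.

**Counting opened blocks.** Fix a block $I$ of positive level, and let $R_I$ be the number of requests it receives. Condition on all randomness except its index $\nu$. Whether $R_I\ge1$ is then determined.

Until $I$ is opened, the run depends on $\nu$ only through comparisons with two possible outcomes. Over all these outcomes, the first $J$ comparisons test fewer than $2^J$ of the $4^J$ values of $\nu$. Hence
$$
\mathbb P(I\text{ is opened})\le2^{-J}\,\mathbb P(R_I\ge1)+\mathbb P(R_I>J)\le\frac2J\,\mathbb ER_I.
$$
Let $N_k$ count the opened blocks of level $k$. Summing over $I$ gives $\mathbb EN_k\le(2/J)\,\mathbb EN_{k-1}$. Since $N_0\le N$, the top block is opened with probability at most $(2/J)^KN$.

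Until the top block is opened, the run does not use the top bit. The algorithm therefore finds that bit with probability at most $\frac12+\frac12(2/J)^KN$. Success probability $2/3$ forces $N\ge\frac13(J/2)^K$. ∎
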